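# GLOBAL CONVERGENCE OF DAMPED AVERAGED ALTERNATING REFLECTIONS FOR IN-LINE HOLOGRAPHY OF COMPACTLY SUPPORTED OBJECTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Relaxed Averaged Alternating Reflections (RAAR) algorithm for an infinite dimensional phase retrieval problem. A complex, square integrable object with bounded support is illuminated by a plane wave, and the magnitude of one Fresnel diffraction pattern is known on the whole detector plane. The magnitude constraint is nowhere prox-regular. We prove that RAAR, damped by a factor $\tau\le 1/20$ and with relaxation parameters satisfying $\sum(1-\beta_n)<\infty$, recovers every such object in norm from every starting point. The Douglas–Rachford algorithm does so without damping if the starting point has a background of at least twice the incident amplitude. For noise of size $\delta$ and fixed $\beta$ near one, the running means of the shadows of the damped algorithm are eventually within $C(1-\beta+\delta)$ of the solution, where $C$ depends on the object and the support. By contrast, if the support region contains a cube, alternating projections fails for some objects on an open set of starting points. The proofs rest on the fact that the problem keeps its unique solution when the measured magnitudes are imposed only as upper bounds.

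**Keywords:** phase retrieval, in-line holography, relaxed averaged alternating reflections, Douglas–Rachford, global convergence, convex relaxation, inconsistent feasibility.

**AMS subject classifications.** 90C26, 49M27, 65K05, 78A46

## 1. Introduction.

Phase retrieval is usually solved by iterating projections and reflections between a support constraint and a magnitude constraint. Alternating projections tends to stagnate. Reflection methods often reach the solution from an uninformed starting point. These include Fienup's hybrid input-output algorithm [8], which for feedback parameter one is the Douglas–Rachford algorithm [3, 15], its damped form known as relaxed-reflect-reflect [7], and RAAR [16].

Luke [17] proved local convergence of RAAR for a convex and a prox-regular set, assuming among other things that the iteration is locally firmly nonexpansive. He proposed that raising the relaxation parameter $\beta$ filters out bad local solutions, and that this could be the basis of a global method [17, Remark 3.10]. He also pointed out that infinite dimensional phase retrieval lies outside his theory. Our goal is to prove that the filter does give a global method for one of the standard infinite dimensional problems: in-line holography, or near-field phase retrieval, of an object with bounded support. We assume plane wave illumination and data on the whole detector plane. The object need not be weak, real, smooth or generic, and nothing is random.

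Section 2 treats the convex problem in which the magnitudes are only upper bounds. Theorem 2.3 shows that this problem has the true field as its only solution and satisfies a global error bound. The reason is that a scattered wave oscillates ever faster at infinity, so any change of the object raises the intensity somewhere.

Section 3 treats the nonconvex algorithms. Our main result, Theorem 3.6, gives convergence to the true object from every starting point for RAAR with damping $\tau\le1/20$, summable $1-\beta_n$ and summable errors. Theorem 3.7 gives global error bounds in the mean for the same damped algorithm with inconsistent data and fixed $\beta$ near one. Theorem 3.3 removes the damping when $\beta=1$ and the starting point has a raised background. The role of $\beta$ is essential: at $\beta=1/2$ the iteration can be trapped, with or without damping (Proposition 3.2).

Earlier convergence results are of three main kinds. The first is local and needs regular sets [11, 17, 18] or, for phase retrieval, finite dimensional models with masks [6, 14]. The second is global but reaches only stationary points; see [13, 22] for step sizes corresponding to $\beta<1/2$, and [21] for alternating projections. The third is global and reaches a solution, for special geometries such as a sphere and a line [4] or a half-space and a finite set [1]. That RAAR loses fixed points as $\beta$ grows is studied in [5]. We know of no earlier proof that these nonconvex iterations recover the object from arbitrary starting points in a deterministic diffraction model.

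For the model considered here, Maretzke [19] proved uniqueness using entire functions, and Maretzke and Hohage [20] proved well-posedness of the linearization at the zero object. Theorem 2.3 is a nonlinear, one-sided statement of this type. The relaxation to upper bounds is that of PhaseMax [2, 9], and it is used with a random background in [23]. A local link between nonconvex splitting and tight convex relaxations appears in [10]. The exponential averages in Lemma 3.5 implement a Zames–Falb multiplier [24], a device brought into optimization in [12].

### 1.1. Setting and Basic Tools.

Let $d\ge1$ and let $\mathcal H=L^2(\mathbb R^d;\mathbb C)$, with real inner product $\langle f,g\rangle=\operatorname{Re}\int f\bar g$ and norm $\|\cdot\|$. We write $|\cdot|$ for the pointwise modulus. In suitable units the Fresnel propagator is the unitary operator
$$(\mathcal Dg)(\xi)=(2\pi i)^{-d/2}\int e^{i|\xi-t|^2/2}g(t)\,dt .$$
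It leaves the incident plane wave $1$ unchanged. Fix a bounded measurable set $\Omega\subset\mathbb R^d$ of positive measure. Let $M:=\mathcal DL^2(\Omega)$, let $P$ be the orthogonal projector onto $M$, and let $Q:=I-P$. Expanding the square in the kernel gives
$$M=\{e^{i|\xi|^2/2}\,\widehat G(\xi)\mid G\in L^2(\Omega)\}.\tag{1.1}$$
Here $\widehat G$ is entire of exponential type, tends to zero at infinity on $\mathbb R^d$, and satisfies $\|\partial_j\widehat G\|\le\sup_{t\in\Omega}|t|\,\|\widehat G\|$. A weakly convergent sequence in $M$ is uniformly bounded and converges pointwise.

The unknown object is any $g_*\in L^2(\Omega)$. The field at the detector, the data and the unknown phase are
$$z_*:=1+\mathcal Dg_*,\qquad m:=|z_*|,\qquad \sigma:=z_*/m .$$
The zeros of the real analytic function $z_*$ form a null set, on which we put $\sigma=1$. Both $m$ and $\sigma$ tend to $1$ at infinity. In the affine Hilbert space $1+\mathcal H$ the problem is to find a point of $A\cap B$, where
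$$A:=1+M,\qquad B:=\{z\in1+\mathcal H\mid |z|=m\}.$$
The convex relaxation of $B$ is $\widehat B:=\{z\in 1+\mathcal H\mid |z|\le m\}$. Since $\mathcal D$ is unitary, approximating $z_*$ in norm is the same as approximating $g_*$ in norm.

We have $P_Ax=1+P(x-1)$. The set $P_Bx$ consists of the functions $m\phi$ with $|\phi|=1$ and $x=|x|\phi$. Setting a point of $B$ to zero on a set of small measure makes its projection nonunique, so $B$ is nowhere prox-regular. For a selection $b\in P_Bx$, the RAAR mapping is
$$T_\beta x:=\beta\big(x+P_A(2b-x)-b\big)+(1-\beta)b .$$
Thus $T_1$ is the Douglas–Rachford, or averaged alternating reflections, mapping.

**ALGORITHM 1.1** (inexact damped RAAR). *Choose $x_0\in1+\mathcal H$, $\tau\in\,]0,1]$ and $\{\beta_n\}\subset\,]0,1]$. For $n\ge0$ select any $b_n\in P_Bx_n$ and set*
$$x_{n+1}=(1-\tau)x_n+\tau(T_{\beta_n}x_n+e_n),$$
*where $e_n\in\mathcal H$ is an evaluation error.*

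We call $b_n$ and $P_Ax_n$ the *shadows* of $x_n$. Throughout we write
$$a:=P(x-z_*),\qquad y:=Q(x-z_*),\qquad w:=b-z_* .$$
Since $P_A(2b-x)=z_*+2Pw-a$,
$$T_\beta x-z_*=Pw+\beta y+(1-2\beta)Qw .\tag{1.2}$$
In particular, $T_{1/2}$ restricted to $A$ is the alternating projections mapping $P_AP_B$.

For $\omega\in\mathcal H$ define the real function $q(\omega):=-\operatorname{Re}(\bar\sigma\omega)$. Expanding $|z_*+\omega|^2\le m^2$ gives
$$q(\omega)\ge0\quad\text{and}\quad|\omega|^2\le2m\,q(\omega)\qquad\text{for all }\omega\in\widehat B-z_* .\tag{1.3}$$

**LEMMA 1.2** (the magnitude projection). *For $b\in P_Bx$ the following hold pointwise:*
$$|w|^2=2m\,q(w),\qquad \operatorname{Re}(x\bar w)=|x|\,q(w),\qquad\operatorname{Re}(b\bar w)=m\,q(w).\tag{1.4}$$
*The function $h(x):=\int m\,(|x|-\operatorname{Re}(\bar\sigma x))$ is convex, nonnegative and finite on $1+\mathcal H$. For $x,x'\in1+\mathcal H$,*
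$$\langle x-z_*,w\rangle\ge\tfrac12\|w\|^2,\qquad\langle x-x',w\rangle\ge h(x)-h(x').\tag{1.5}$$

*Proof.* Write $b=m\sigma e^{i\theta}$ and $x=|x|\sigma e^{i\theta}$. Then $q(w)=m(1-\cos\theta)$, and (1.4) follows. The integrand of $h$ is convex, nonnegative and equal to $|x|q(w)$. Hence $\langle x-z_*,w\rangle=h(x)+\frac12\|w\|^2$, which gives finiteness and the first inequality. The second follows from $\operatorname{Re}(x'\bar w)\le m(|x'|-\operatorname{Re}(\bar\sigma x'))$, with equality for $x'=x$. □

## 2. Convex Analysis.

### 2.1. Oscillation at Infinity.

We need one qualitative and one quantitative consequence of the quadratic phase in (1.1). Let $\Gamma_R:=[-R,R]^d$ and $E_R:=\mathbb R^d\setminus\Gamma_R$.

**LEMMA 2.1** (sign changes). *If $v\in M$ and $\operatorname{Re}(\bar\sigma v)\le0$ almost everywhere, then $v=0$.*

*Proof.* For large $R$ we have $\sigma=e^{i\alpha}$ on $E_R$ with $\alpha$ continuous and bounded, so the inequality holds everywhere on $E_R$. Fix $\xi_2,\dots,\xi_d$ and put $t=\xi_1>R$. By (1.1),
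$$\bar\sigma v=e^{i\psi(t)}\big(f_1(t)+if_2(t)\big),$$
where $\psi(t)-t^2/2$ is continuous and bounded, and $f_1,f_2$ are entire of exponential type and real on $\mathbb R$.

For all large $j$ choose increasing points $t_j=O(\sqrt j)$ with $\psi(t_j)=j\pi$. Then $(-1)^jf_1(t_j)\le0$, so $f_1$ has a zero in each of the disjoint intervals $[t_{2j},t_{2j+1}]$. The number of its zeros in $[0,t]$ therefore grows at least quadratically. By Jensen's formula a nonzero function of exponential type has $O(t)$ such zeros, so $f_1=0$. The points where $\psi=(j+\frac12)\pi$ give $f_2=0$. Thus $v$ vanishes on every line in the $\xi_1$ direction. □

**LEMMA 2.2** (equidistribution). *Let $F:\mathbb C\to\mathbb R$ satisfy $F(0)=0$ and*
$$|F(\zeta)-F(\zeta')|\le K(|\zeta|+|\zeta'|)\,|\zeta-\zeta'| .$$
*Put $F^\circ(\zeta):=\frac1{2\pi}\int_0^{2\pi}F(e^{i\varphi}\zeta)\,d\varphi$. For every $\epsilon>0$ and all sufficiently large $R$,*
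$$\Big|\int_{E_R}\big(F(\bar\sigma v)-F^\circ(v)\big)\Big|\le\epsilon\|v\|^2\qquad\text{for all }v\in M .$$

*Proof.* Replacing $\bar\sigma$ by $1$ changes the integral by at most $2K\sup_{E_R}|\sigma-1|\,\|v\|^2$. It remains to estimate $\int_{E_R}F_0(v)$, where $F_0:=F-F^\circ$ satisfies the hypothesis with constant $2K$.

Partition $E_R$ according to the first index $j$ with $|\xi_j|>R$ and the sign of $\xi_j$. Each of the $2d$ pieces is a union of half-lines $t=|\xi_j|>R$. On such a half-line $v=e^{it^2/2}f(t)$, where $f$ is a unimodular constant times the restriction of $\widehat G$. Cut the half-line into intervals $S=[t_0,t_1]$ on which $t^2/2$ increases by $2\pi$, so that $|S|\le2\pi/R$. Let $f_S$ be the mean of $f$ on $S$. The Cauchy–Schwarz and Poincaré inequalities give
$$\int_S\big|F_0(e^{it^2/2}f)-F_0(e^{it^2/2}f_S)\big|\,dt\le4K|S|\,\|f\|_{L^2(S)}\|f'\|_{L^2(S)} .$$
Since $F_0$ has mean zero on circles about the origin, $\int_SF_0(e^{it^2/2}f_S)\,t\,dt=0$. Hence
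$$\Big|\int_SF_0(e^{it^2/2}f_S)\,dt\Big|=\Big|\int_SF_0(e^{it^2/2}f_S)\Big(1-\frac t{t_0}\Big)dt\Big|\le\frac{2K|S|}R\|f\|_{L^2(S)}^2 .$$
Sum over $S$, integrate over the other coordinates, and use the bound on $\|\partial_j\widehat G\|$. The total is $O(R^{-1})\|v\|^2$. □

### 2.2. Exactness of the Relaxation.

**THEOREM 2.3** (upper bounds determine the object). *There is $c>0$, depending on $\Omega$ and $g_*$, such that*
$$\|(\operatorname{Re}\bar\sigma v)_+\|\ge c\|v\|\qquad\text{for all }v\in M.\tag{2.1}$$
*Consequently*
$$c\|z-z_*\|\le\|(|z|-m)_+\|\qquad\text{for all }z\in A,\tag{2.2}$$
*and $A\cap\widehat B=\{z_*\}$. Moreover,*
$$\|\omega\|^2\le(1+c^{-2})\|Q\omega\|^2\qquad\text{whenever }\omega\in\mathcal H\text{ and }q(\omega)\ge0.\tag{2.3}$$

*Proof.* Suppose that $v_n\in M$, $\|v_n\|=1$ and $\|(\operatorname{Re}\bar\sigma v_n)_+\|\to0$. A subsequence converges weakly, hence pointwise and boundedly, to some $v\in M$ with $\operatorname{Re}\bar\sigma v\le0$. By Lemma 2.1, $v=0$. Thus $\int_{E_R}|v_n|^2\to1$ along the subsequence, for every $R$. Apply Lemma 2.2 with $\epsilon=1/8$ to $F(\zeta)=(\operatorname{Re}\zeta)_+^2$, for which $F^\circ(\zeta)=|\zeta|^2/4$. It gives $\liminf\|(\operatorname{Re}\bar\sigma v_n)_+\|^2\ge1/8$, a contradiction. This proves (2.1).

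Inequality (2.2) follows because $|z|-m\ge\operatorname{Re}\bar\sigma(z-z_*)$. If $q(\omega)\ge0$, then $\operatorname{Re}\bar\sigma P\omega\le|Q\omega|$. Hence $c\|P\omega\|\le\|Q\omega\|$, which gives (2.3). □

**COROLLARY 2.4** (convex alternating projections). *For any $z_0\in A$, the iterates $z_{n+1}=P_AP_{\widehat B}z_n$ satisfy $\|z_n-z_*\|^2\le(1-c^2)^n\|z_0-z_*\|^2$.*

*Proof.* Firm nonexpansiveness gives $\|z_{n+1}-z_*\|^2\le\|z_n-z_*\|^2-\|(|z_n|-m)_+\|^2$. Apply (2.2). □

We next record the dual form of (2.1). In the object plane $P$ is restriction to $\Omega$, so we extend it linearly to $\mathbb R+\mathcal H$ by $P1:=\mathcal D1_\Omega$.

**LEMMA 2.5** (multipliers). *Let $\lambda_0$ be a real function with $\lambda_0\sigma\in\mathbb R+\mathcal H$. There is $\lambda\ge\lambda_0$ with $\lambda-\lambda_0\in L^2$ and $P(\lambda\sigma)=0$.*

*Proof.* The set $\{P(f\sigma)\mid f\ge0,\ \|f\|\le1\}$ is convex and weakly compact. Its support function on $M$ is $v\mapsto\|(\operatorname{Re}\bar\sigma v)_+\|$, so by (2.1) it contains the ball of radius $c$ in $M$. By scaling, there is $f\ge0$ in $L^2$ with $P(f\sigma)=-P(\lambda_0\sigma)$. Take $\lambda=\lambda_0+f$. □

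The constant $c$ may be very small. The next result shows that a multiplier can absorb all dependence on the object, leaving only absolute constants.

**PROPOSITION 2.6** (uniform estimates up to a multiplier). *There is $\lambda\ge0$ in $L^2$ with $P(\lambda\sigma)=0$ such that*
$$J(\omega):=\int\Big(\frac{33}{50}m+\lambda\Big)q(\omega)$$
*satisfies, for all $\omega\in\widehat B-z_*$,*
$$\tfrac56\|P\omega\|^2-\tfrac{14}{15}\|Q\omega\|^2\le J(\omega),\qquad\tfrac13\|P\omega\|^2\le J(\omega).\tag{2.4}$$

*Proof.* We first show that
$$\mu(t):=\frac1{2\pi}\int_0^{2\pi}|1+te^{i\varphi}|\,d\varphi\le1+\frac5{16}t^2\qquad(t\ge0).\tag{2.5}$$
For $t\le1$, Parseval's identity for $(1+te^{i\varphi})^{1/2}$ gives $\mu(t)=\sum_j\binom{1/2}j^2t^{2j}$. Since $\mu(1)-1=4/\pi-1<8/27$, we obtain $\mu(t)\le1+\frac8{27}t^2$, which implies (2.5). For $t\ge1$ we have $\mu(t)=t\mu(1/t)\le t+\frac8{27t}$. This also implies (2.5), because $\frac5{16}t^3-t^2+t$ has minimum $\frac8{27}$ on $[1,\infty[$, attained at $t=\frac43$.

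Let $\kappa=5/8$ and define
$$F_1(\zeta):=|\zeta|^2-(\operatorname{Re}\zeta)_+^2,\qquad F_2(\zeta):=|\zeta+\kappa|-\operatorname{Re}(\zeta+\kappa).$$
Both satisfy the hypothesis of Lemma 2.2; for $F_2$ note that $|\nabla F_2(\zeta)|\le2|\zeta|/\kappa$ when $\zeta\ne-\kappa$. We have $F_1^\circ(\zeta)=\frac34|\zeta|^2$ and, by (2.5),
$$F_2^\circ(\zeta)=\kappa\big(\mu(|\zeta|/\kappa)-1\big)\le\tfrac12|\zeta|^2 .$$
Given a small $\epsilon>0$, choose $R$ so that Lemma 2.2 holds for both functions and $|m-1|\le\epsilon$ on $E_R$.

Let $\omega\in\widehat B-z_*$, $\omega':=\omega1_{E_R}$ and $v\in M$. Since $q(\omega)\ge0$, we have $\operatorname{Re}(v\bar\omega)\le|\omega|F_1(\bar\sigma v)^{1/2}$ pointwise. Integrating over $E_R$ and taking the supremum over $\|v\|\le1$ gives
$$\|P\omega'\|^2\le(\tfrac34+\epsilon)\|\omega\|^2.\tag{2.6}$$
Since $|z_*+\omega|\le m$, we also have $\operatorname{Re}\big((v+\kappa\sigma)\bar\omega\big)\le mF_2(\bar\sigma v)$ pointwise. As $F_2\ge0$, this gives
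$$\langle v,\omega'\rangle\le\frac\kappa{1-\epsilon}\int m\,q(\omega)+\gamma\|v\|^2,\qquad\gamma:=(1+\epsilon)(\tfrac12+\epsilon).$$
The choice $v=P\omega'/(2\gamma)$ yields
$$\|P\omega'\|^2\le\frac{4\gamma\kappa}{1-\epsilon}\int m\,q(\omega).\tag{2.7}$$
The factor here tends to $5/4$ as $\epsilon\to0$. Finally, by (1.3),
$$\|P\omega\|^2\le(1+\epsilon)\|P\omega'\|^2+2(1+\epsilon^{-1})\int_{\Gamma_R}m\,q(\omega).$$

Combine this with (2.6) and (2.7), using $\|\omega\|^2=\|P\omega\|^2+\|Q\omega\|^2$ in the first case. For every $\eta>0$ we obtain $R$ and $K$, independent of $\omega$, with
$$\begin{aligned}\|P\omega\|^2&\le(3+\eta)\|Q\omega\|^2+K\int_{\Gamma_R}m\,q(\omega),\\ \|P\omega\|^2&\le(\tfrac54+\eta)\int m\,q(\omega)+K\int_{\Gamma_R}m\,q(\omega).\end{aligned}\tag{2.8}$$
Multiply the first line by $\alpha=\frac{14}{15(3+\eta)}$ and the second by $\frac56-\alpha$, and add. As $\eta\to0$, the resulting coefficient of $\int m\,q(\omega)$ tends to
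$$\Big(\frac56-\frac{14}{45}\Big)\frac54=\frac{47}{72}<\frac{33}{50}.$$
Fix $\eta$ small enough and apply Lemma 2.5 with $\lambda_0=Km1_{\Gamma_R}$. This proves the first inequality in (2.4). The second follows from the second line of (2.8). □

## 3. Nonconvex Analysis.

### 3.1. Filtering by the Relaxation Parameter.

We begin by comparing large $\beta$ with $\beta=1/2$.

**PROPOSITION 3.1** (fixed points). *If $\beta<1$ and $\beta/(1-\beta)>(1+c^{-2})/2$, then $z_*$ is the only fixed point of $T_\beta$ in $1+\mathcal H$.*

*Proof.* By (1.2), a point is fixed if and only if $a=Pw$ and $(1-\beta)y=(1-2\beta)Qw$ for some selection $b$. Then (1.5) reads
$$\tfrac12\|w\|^2\le\langle a+y,w\rangle=\|w\|^2-\tfrac\beta{1-\beta}\|Qw\|^2 .$$
By (2.3) this forces $w=0$, and hence $a=y=0$. □

**PROPOSITION 3.2** (stagnation of alternating projections). *Suppose that $\Omega$ contains a cube. There are an object $g_*$ and a nonempty relatively open set $U\subset A$ with the following property. For every $x_0\in U$ and $\tau\in\,]0,1]$, Algorithm 1.1 with $\beta_n=1/2$ and $e_n=0$ stays in $A$ and at a positive distance from $z_*$.*

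*Proof.* For $v=e^{i|\xi|^2/2}\widehat G\in M$ put $f_v(\zeta):=\widehat G(\zeta,0,\dots,0)$. Let $v_\pm\in M$ correspond to the functions $e^{\pm t_1}1_{[-r,r]^d}(t)$, translated by a common vector into $\Omega$. Then $|v_+|=|v_-|$. Up to a factor without zeros,
$$f_{v_\pm}(\zeta)=\frac{\sinh(r(\pm1-i\zeta))}{\pm1-i\zeta}.$$
Let $\zeta_0=\pi/r-i$ and $\chi(v):=|f_v(\zeta_0)|-|f_v(\bar\zeta_0)|$. The functional $\chi$ is weakly continuous and Lipschitz, say with constant $K\ge1$, and $\chi(v_+)<0<\chi(v_-)$.

If $|v|=|v_+|$, the entire function $f_v(\zeta)\overline{f_v(\bar\zeta)}$ is the same as for $v_+$, so it has a simple zero at $\zeta_0$. Exactly one of $f_v(\zeta_0)$ and $f_v(\bar\zeta_0)$ then vanishes, and $\chi(v)\ne0$.

Take $z_*=1+Nv_+$ and put
$$D_N(v):=N^{-1}\operatorname{dist}(1+Nv,B)=\big\||N^{-1}+v|-|N^{-1}+v_+|\big\| .$$
We claim that for some $\epsilon>0$,
$$N\ge1/\epsilon\ \text{ and }\ D_N(v)\le\epsilon\quad\Longrightarrow\quad|\chi(v)|\ge\epsilon.\tag{3.1}$$
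Otherwise there are $N_j\to\infty$ and $v_j\in M$ with $D_{N_j}(v_j)\to0$ and $\chi(v_j)\to0$. Since $\|(\operatorname{Re}v_j)_+\|\le\|v_+\|+D_{N_j}(v_j)$, inequality (2.1) for the zero object shows that $\{v_j\}$ is bounded. A weak cluster point $v$ satisfies $\chi(v)=0$ and, by Fatou's lemma, $|v|=|v_+|$. This is impossible, so (3.1) holds.

We have $D_N(v_-)\le\|\min\{2/N,2|v_+|\}\|\to0$. For large $N\ge1/\epsilon$, the open set
$$U:=\{1+Nv\mid v\in M,\ D_N(v)<\epsilon/K,\ \chi(v)>0\}$$
is therefore nonempty. For $x\in A$ the next iterate is $x^+=(1-\tau)x+\tau P_Ab\in A$. Both $\|x^+-b\|$ and $\|x^+-x\|$ are at most $\operatorname{dist}(x,B)$. Starting in $U$, one step therefore does not increase $D_N$ and changes $\chi$ by less than $\epsilon$. By (3.1), $U$ is invariant. Since $\chi(v_+)<0$, it has positive distance from $z_*$. □

### 3.2. Averaged Alternating Reflections with a Raised Background.

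The formula for $P_B$ and the identities (1.4) make sense for $x\in\Lambda+\mathcal H$ with any constant $\Lambda>0$. Moreover $P_Bx\subset1+\mathcal H$, because the phase $\phi$ of $x$ satisfies $|\phi-1|\le2|x-\Lambda|/\Lambda$. For a closed convex set $A'\subset A$ we put $P_{A'}x:=P_{A'}(1+P(x-1))$ on $\mathbb R+\mathcal H$. Such a set can encode additional constraints, for example $|1+g|\le1$. The Douglas–Rachford iteration then preserves $\Lambda+\mathcal H$. Neither the data nor the constraints change with $\Lambda$.

**THEOREM 3.3** (global convergence without damping). *Let $A'\subset A$ be closed and convex with $z_*\in A'$. Let $\Lambda\ge2$, $\tau\in\,]0,2[$ and $x_0\in\Lambda+\mathcal H$. Let*
$$b_n\in P_Bx_n,\qquad p_n=P_{A'}(2b_n-x_n),\qquad x_{n+1}=x_n+\tau(p_n-b_n).$$
*Then $\sum_n\big(\|p_n-z_*\|^2+\|b_n-z_*\|^2\big)<\infty$.*

*Proof.* Apply Lemma 2.5 with $\lambda_0=(\Lambda-1)m$. Then $\lambda\ge m$ and $\bar x:=z_*+\lambda\sigma\in\Lambda+\mathcal H$. Dropping the index $n$, define
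$$u_B:=x-b-\lambda\sigma\in\mathcal H,\qquad u_A:=2b-x-p+\lambda\sigma\in\mathcal H .$$
Since $P(\lambda\sigma)=0$ and $p-z_*\in M$, the variational inequality for $P_{A'}$ gives $\langle u_A,p-z_*\rangle\ge0$. By (1.4),
$$\langle u_B,w\rangle=\int(|x|-m+\lambda)\,q(w)\ge0 .$$
From $x-\bar x=u_B+w$ and $u_A+u_B=b-p$ we obtain
$$\langle x-\bar x,b-p\rangle=\|b-p\|^2+\langle u_B,w\rangle+\langle u_A,p-z_*\rangle\ge\|b-p\|^2 .$$
Hence
$$\|x_{n+1}-\bar x\|^2\le\|x_n-\bar x\|^2-\tau(2-\tau)\|p_n-b_n\|^2 ,$$
and $\sum\|p_n-b_n\|^2<\infty$. By (2.2), $c\|p_n-z_*\|\le\|p_n-b_n\|$. The conclusion follows. □

The proof shows that the Douglas–Rachford mapping is globally quasi-firmly nonexpansive at $\bar x$, the kind of property suggested in [17, Section 4]. With finitely many measurements no condition on the background is needed.

**COROLLARY 3.4** (sampled data). *Let $M_0\subset M$ be a finite dimensional subspace containing $z_*-1$. There are finitely many open balls in $\mathbb R^d$ with the following property. For every finite set $\Xi$ that meets each of them, the conclusion of Theorem 3.3 holds in $\mathbb C^\Xi$ for the sets $(1+M_0)|_\Xi$ and $\{z\mid |z|=m|_\Xi\}$, for every $\tau\in\,]0,2[$ and every starting point. Moreover, restriction to $\Xi$ is injective on $M_0$.*

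*Proof.* By (2.1), each unit vector $v\in M_0$ has $\operatorname{Re}\bar\sigma v>0$ at some point where $m>0$. This persists on a ball, for all vectors near $v$. Compactness of the unit sphere gives finitely many balls such that $\max_\Xi\operatorname{Re}\bar\sigma v>0$ for all $v\in M_0\setminus\{0\}$. This gives injectivity, and also (2.1) for the counting measure on $\Xi$. The proofs of (2.2), Lemma 2.5 and Theorem 3.3 now apply with $\lambda_0=m$. □

### 3.3. Damped RAAR from Arbitrary Starting Points.

We return to the Hilbert space $1+\mathcal H$. The preceding argument is no longer available, because no square integrable multiplier dominates $m$. Instead we use a multiplier that is large on a cube, and outside the cube we rely on the absolute constants of Proposition 2.6. To exploit them we compare each iterate with an average of its predecessors.

Let $\lambda$ and $J$ be as in Proposition 2.6. By (1.2), Algorithm 1.1 takes the form
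$$x_{n+1}=x_n+\tau(Pw_n-a_n-Qw_n+\rho_n),\tag{3.2}$$
where
$$\rho_n:=e_n-\epsilon_n(y_n-2Qw_n),\qquad\epsilon_n:=1-\beta_n .$$
Put $Y_n:=y_n-\lambda\sigma\in M^\perp$.

**LEMMA 3.5** (Lyapunov inequality). *Let $0<\tau\le1/20$. For every sequence generated by Algorithm 1.1 there are finite numbers $L_n\ge\|Y_n\|^2$ such that, whenever $\epsilon_n\le10^{-4}$,*
$$L_{n+1}\le L_n-\frac{\|w_n\|^2}{1200}-\frac{\epsilon_n}4\|Y_n\|^2+2\epsilon_n\|\lambda\|^2+\|Y_n\|\|e_n\|+1204\|e_n\|^2.\tag{3.3}$$

*Proof.* Let $k:=1-4\tau\in[\frac45,1[$. Define averages by $\tilde x_0=x_0$, $\omega_0=0$ and
$$\tilde x_{n+1}=\tfrac34\tilde x_n+\tfrac14x_n,\qquad\omega_{n+1}=\tfrac34\omega_n+\tfrac14w_n .$$
Each $\omega_n$ is a convex combination of $0,w_0,\dots,w_{n-1}$. Hence $\omega_n\in\widehat B-z_*$ and $J(\omega_n)<\infty$. We write $\Delta$ for the forward difference and omit the index $n$.

*Step 1: an identity for the averages.* Put $u:=a+\frac k{4\tau}(x-\tilde x)$. We have $x_{n+1}-\tilde x_{n+1}=\frac34(x-\tilde x)+\Delta x$ and $\Delta a=P\Delta x$. Since $\tau+k/4=1/4$, equation (3.2) gives
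$$u_{n+1}=\tfrac34u+\tfrac14(P-kQ)w+\tfrac14(P+kQ)\rho .$$
Thus $\nu:=u-(P-kQ)\omega$ satisfies $\nu_{n+1}=\frac34\nu+\frac14(P+kQ)\rho$. By convexity of the squared norm,
$$\|\nu\|^2+4\Delta\|\nu\|^2\le\|\rho\|^2.\tag{3.4}$$

*Step 2: the magnitude projection.* Convexity of $h$ gives $h(x)-h(\tilde x)\ge4\Delta h(\tilde x)$. Since $y+u=x-z_*+\frac k{4\tau}(x-\tilde x)$, the two inequalities (1.5) yield
$$\langle y+(P-kQ)\omega+\nu,\,w\rangle\ge\tfrac12\|w\|^2+\tfrac k\tau\Delta h(\tilde x).$$
From $\Delta Y=-\tau Q(w-\rho)$ we also have
$$\frac{\Delta\|Y\|^2}{2\tau}=-\langle y,w\rangle-\int\lambda\,q(w)+\langle Y,\rho\rangle+\frac\tau2\|Q(w-\rho)\|^2 .$$
Eliminating $\langle y,w\rangle$ gives
$$\Delta\Big(\frac{\|Y\|^2}{2\tau}+\frac k\tau h(\tilde x)\Big)\le-\tfrac12\|w\|^2-\int\lambda\,q(w)+X+Z+\langle Y,\rho\rangle,\tag{3.5}$$
where
$$X:=\langle(P-kQ)\omega,w\rangle+\tfrac\tau2\|Qw\|^2,\qquad Z:=(\|\nu\|+\tau\|\rho\|)\|w\|+\tfrac\tau2\|\rho\|^2 .$$

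*Step 3: the main term.* For $\Pi=P$ and $\Pi=Q$, expanding $\|\Pi\omega_{n+1}\|^2$ gives
$$\langle\Pi\omega,w\rangle=\tfrac83\Delta\|\Pi\omega\|^2+\tfrac76\|\Pi\omega\|^2-\tfrac16\|\Pi w\|^2 .$$
Since $k/6+\tau/2\le1/6$,
$$X\le\tfrac83\Delta\big(\|P\omega\|^2-k\|Q\omega\|^2\big)+\tfrac76\big(\|P\omega\|^2-k\|Q\omega\|^2\big)+\tfrac16\|w\|^2-\tfrac13\|Pw\|^2 .$$
By convexity, $\|Pw\|^2\ge\|P\omega\|^2+4\Delta\|P\omega\|^2$. Using also $7k/6\ge14/15$, we find
$$X\le\Delta\big(\tfrac43\|P\omega\|^2-\tfrac{8k}3\|Q\omega\|^2\big)+\tfrac56\|P\omega\|^2-\tfrac{14}{15}\|Q\omega\|^2+\tfrac16\|w\|^2.\tag{3.6}$$
By (2.4), the linearity of $J$, and (1.4),
$$\begin{aligned}\tfrac56\|P\omega\|^2-\tfrac{14}{15}\|Q\omega\|^2&\le J(\omega)=J(w)-4\Delta J(\omega)\\&=\tfrac{33}{100}\|w\|^2+\int\lambda\,q(w)-4\Delta J(\omega).\end{aligned}\tag{3.7}$$
When (3.6) and (3.7) are inserted into (3.5), the terms $\int\lambda\,q(w)$ cancel. The coefficient of $\|w\|^2$ becomes $-\frac12+\frac16+\frac{33}{100}=-\frac1{300}$.

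*Step 4: the error terms.* Young's inequality, $\tau\le1/20$ and (3.4) give
$$Z\le\frac{\|w\|^2}{600}+300\|\nu\|^2+\|\rho\|^2\le\frac{\|w\|^2}{600}+301\|\rho\|^2-1200\,\Delta\|\nu\|^2 .$$
Define
$$L:=\frac{\|Y\|^2}{2\tau}+\frac k\tau h(\tilde x)+4\Big(J(\omega)-\tfrac13\|P\omega\|^2\Big)+\frac{8k}3\|Q\omega\|^2+1200\|\nu\|^2 .$$
By (2.4) each of the five terms is nonnegative, so $L\ge\|Y\|^2$. We have shown that
$$\Delta L\le-\frac{\|w\|^2}{600}+\langle Y,\rho\rangle+301\|\rho\|^2 .$$
Finally, $\rho=e-\epsilon(Y+\lambda\sigma-2Qw)$, so
$$\begin{aligned}\langle Y,\rho\rangle&\le\|Y\|\|e\|-\tfrac\epsilon2\|Y\|^2+\epsilon\|\lambda\|^2+4\epsilon\|w\|^2,\\ \|\rho\|^2&\le4\|e\|^2+4\epsilon^2\big(\|Y\|^2+\|\lambda\|^2+4\|w\|^2\big).\end{aligned}$$
For $\epsilon\le10^{-4}$ we have $1204\epsilon\le\frac14$ and $4\epsilon+4816\epsilon^2\le\frac1{1200}$. This proves (3.3). □

**THEOREM 3.6** (global convergence of inexact damped RAAR). *Let $\Omega$ be bounded and $g_*\in L^2(\Omega)$. Let $\{x_n\}$ be generated by Algorithm 1.1 from any $x_0\in1+\mathcal H$, with $0<\tau\le1/20$ and*
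$$\sum_n\big((1-\beta_n)+\|e_n\|\big)<\infty .$$
*Then the following hold.*

(i) *$\sum_n\big(\|b_n-z_*\|^2+\|P_Ax_n-z_*\|^2\big)<\infty$. In particular, the object estimates $\mathcal D^{-1}(P_Ax_n-1)$ converge to $g_*$ in $L^2$.*

(ii) *$\big\|\frac1N\sum_{n<N}b_n-z_*\big\|=O(1/N)$.*

(iii) *The sequence $\{x_n\}$ converges weakly to a fixed point $\bar x$ of $T_1$ with $z_*\in P_B\bar x$.*

*Proof.* (i) Inequality (3.3) holds for all large $n$, and $\|Y_n\|\le1+L_n$. For such $n$,
$$L_{n+1}\le(1+\|e_n\|)L_n-\frac{\|w_n\|^2}{1200}+s_n$$
with a summable sequence $s_n\ge0$. It follows that $\{L_n\}$ is bounded, and then that $\sum\|w_n\|^2<\infty$. The recursion $a_{n+1}=(1-\tau)a_n+\tau P(w_n+e_n)$ shows that $a_n=P_Ax_n-z_*$ is square summable as well.

(ii) The sequences $\{y_n\}$ and $\{w_n\}$ are bounded, so $\sum\|\rho_n\|<\infty$. Let $W_N:=\sum_{n<N}w_n$. By (3.2),
$$QW_N=\frac{y_0-y_N}\tau+\sum_{n<N}Q\rho_n ,$$
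which is bounded. Since $q(W_N)\ge0$, inequality (2.3) shows that $\{W_N\}$ is bounded.

(iii) The sequence $\{x_n-z_*\}$ is bounded. Write $b_n=m\sigma e^{i\theta_n}$. By (i), and since $m>0$ almost everywhere, $e^{i\theta_n}\to1$ in $L^2_{\rm loc}$. Hence $\bar\sigma x_n-|x_n|\to0$ in $L^1_{\rm loc}$. Every weak cluster point $\bar x$ therefore has $\bar\sigma\bar x$ real and nonnegative, so $z_*\in P_B\bar x$. It also satisfies $P(\bar x-z_*)=0$, so by (1.2) it is a fixed point of $T_1$.

Two cluster points differ by some $f\sigma\in M^\perp$ with $f$ real. By (3.2),
$$\langle f\sigma,x_{n+1}-x_n\rangle=\tau\int f\,q(w_n)+\tau\langle f\sigma,\rho_n\rangle .$$
The functions $q(W_N)$ increase and are bounded in $L^2$, so the right-hand side is absolutely summable. Thus $\langle f\sigma,x_n-z_*\rangle$ converges. Its value is then the same at both cluster points, which gives $\|f\|^2=0$. □

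With noisy data the problem is in general inconsistent. In that case we keep $\beta$ fixed below one, and the term $-\frac\epsilon4\|Y\|^2$ in (3.3) controls the effect of the noise.

**THEOREM 3.7** (inconsistent data, fixed $\beta$). *There is a constant $C$, depending only on $\Omega$ and $g_*$, with the following property. Let $m^\delta\ge0$ satisfy $\|m^\delta-m\|\le\delta$. Run Algorithm 1.1 without evaluation errors on the data $m^\delta$, from any $x_0\in1+\mathcal H$, with $0<\tau\le1/20$ and constant $\beta\in[1-10^{-4},1[$. Then the magnitude projections $b_n^\delta$ satisfy*
$$\limsup_{N\to\infty}\Big\|\frac1N\sum_{n<N}b_n^\delta-z_*\Big\|\le C(1-\beta+\delta),\tag{3.8}$$
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\|b_n^\delta-z_*\|^2\le C\Big(1-\beta+\frac{\delta^2}{1-\beta}\Big).\tag{3.9}$$

*Proof.* Write $b_n^\delta=m^\delta\phi_n$, where $\phi_n$ is the selected phase of $x_n$, and put $b_n=m\phi_n$. Then $\|b_n^\delta-b_n\|\le\delta$. By (1.2), the sequence is generated by Algorithm 1.1 for the exact data with
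$$e_n=(P+(1-2\beta)Q)(b_n^\delta-b_n),\qquad\|e_n\|\le\delta .$$
Let $\epsilon=1-\beta$. In (3.3) use $\delta\|Y_n\|\le\frac\epsilon8\|Y_n\|^2+2\delta^2/\epsilon$ and $1204\le1/\epsilon$. Summing gives
$$L_N+\sum_{n<N}\Big(\frac{\|w_n\|^2}{1200}+\frac\epsilon8\|Y_n\|^2\Big)\le L_0+N\Big(2\epsilon\|\lambda\|^2+\frac{3\delta^2}\epsilon\Big).$$
This proves (3.9). It also gives $\|y_N\|=O(\sqrt N)$ and, by the Cauchy–Schwarz inequality,
$$\limsup_{N\to\infty}\frac\epsilon N\sum_{n<N}\|y_n\|\le5\epsilon\|\lambda\|+5\delta .$$
Now average the identity $(2\beta-1)Qw_n=(y_n-y_{n+1})/\tau-\epsilon y_n+Qe_n$. With $W_N=\sum_{n<N}w_n$ we obtain
$$(2\beta-1)\limsup_{N\to\infty}\frac{\|QW_N\|}N\le5\epsilon\|\lambda\|+6\delta .$$
Inequality (2.3), applied to $W_N$, yields (3.8). □

**Remark 3.8.** For $0<\delta\le10^{-4}$ and $1-\beta=\delta$, the bound (3.8) is linear in the noise level. It holds whether or not the noisy sets intersect, and whether or not the noisy RAAR mapping has a fixed point.

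## 4. Conclusion and Open Problems.

For plane wave in-line holography with bounded support and complete data, the relaxation parameter of RAAR does what was proposed in [17]. At $\beta=1/2$ the iteration can stagnate. For $\beta<1$ close enough to one, depending on the object, all spurious fixed points disappear. When $1-\beta_n$ is summable, the damped iteration recovers the object from every starting point. No regularity of the magnitude set is used.

Several questions remain. We have not proved convergence of the undamped iteration from every point of $1+\mathcal H$: Theorem 3.3 needs a raised background, and Theorem 3.6 needs $\tau\le1/20$. Neither $1/20$ nor $10^{-4}$ has been optimized. For exact data and fixed $\beta<1$ near one, we obtain a unique fixed point and error bounds in the mean, but not convergence.

The constant $c$ comes from a compactness argument, so the constants in our rates and the detector size in Corollary 3.4 are not explicit. Even for the linearized problem, the stability bounds of [20] for general complex objects decay exponentially with the Fresnel number. Finally, the plane wave reference is essential to our method. In far-field phase retrieval with only a support constraint, the zero field satisfies the relaxed constraints, and a global theory would need a different mechanism.
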